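# Multi-Rank Reduction by Optimal Unitary Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how small the transformed multi-rank of an $n_1\times n_2\times n_3$ tensor becomes when the unitary transformation is chosen optimally. Error bounds in low-rank tensor learning depend on this multi-rank, but the effect of the best transformation does not appear to have been quantified. We attach to a target multi-rank the numbers $c_i=(n_1-r_i)(n_2-r_i)$. Every tensor attains the target under some complex unitary transformation if and only if the sorted $c_i$ lie below the staircase $(n_3-1,\ldots,1,0)$. A set of tensors of positive measure attains it only if the $c_i$ satisfy Landau's inequalities for the scores of a tournament. These inequalities are sufficient when $n_3\le n_1+n_2-2$, and in this range we also find the dimension of the low-rank model with an unknown transformation. For Gaussian tensors with a fixed number of large slices, they form an exact zero-one threshold. For large square slices, the best transformation therefore annihilates about $\frac23n_3^{3/2}$ singular values in the worst case and about $\frac1{\sqrt2}n_3^{3/2}$ for a random tensor. Both behaviors occur on open sets.

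## 1 Introduction

Many methods for third-order tensors apply a unitary matrix $\mathbf U$ along the third mode and then treat the frontal slices $\widehat{\mathcal X}_{\mathbf U}^{\langle i\rangle}$ as low-rank matrices. Xia, Ng and Zhang [21] learn a tensor $\mathcal X^*$ by means of the nonconvex regularizer
$$
G_{\lambda,\mathbf U}(\mathcal X)=\sum_{i=1}^{n_3}\sum_{j=1}^{\min\{n_1,n_2\}}g_\lambda\big(\sigma_j(\widehat{\mathcal X}_{\mathbf U}^{\langle i\rangle})\big).\tag{1}
$$
Their error bound for stationary points is proportional to $\sqrt{r_1+\cdots+r_{n_3}}$, where $(r_1,\ldots,r_{n_3})$ is the transformed multi-rank of $\mathcal X^*$. They point out that a suitable $\mathbf U$ makes this quantity small, and they estimate $\mathbf U$ from the data in their experiments. This raises the following question.

*Which multi-ranks can be produced by the choice of $\mathbf U$ alone, for an arbitrary tensor, a generic tensor, or a random tensor?*

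The answer separates the rank deficiency that reflects structure in the data from the deficiency that can be created by fitting the transformation.

### 1.1 Choice of the Transformation

The tensor SVD of Kilmer and Martin [10] uses the Fourier transform. Kernfeld et al. [8] allowed invertible transformations, and Song et al. [19] developed tensor completion under unitary ones. The optimality of truncation for a given transformation was studied in [9, 13]. Kong et al. [11] called the sum of the multi-rank the tensor Q-rank and proposed two rules for selecting an orthogonal transformation from the data. Newman and Keegan [16] learned the transformation by variable projection. However, these works do not determine which multi-ranks an optimal transformation attains.

### 1.2 Low-Rank Matrices in a Subspace

For a single slice the question is classical. A generic complex $n_3$-dimensional space of matrices contains a nonzero matrix of rank at most $r$ exactly when $(n_1-r)(n_2-r)\le n_3-1$; see Cubitt et al. [6]. Nakatsukasa et al. [15] studied bases of a matrix space with minimal total rank. That problem has no orthogonality constraint, and a greedy choice is optimal for it. Breiding et al. [3] used rank-one matrices in the span of the slices to study the CP rank of Gaussian tensors.

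Unitary transformations also relate the decompositions of a bipartite quantum state into $n_3$ pure states. In that setting, Chen [4] bounded the largest rank in a decomposition of a generic state from below. Chen and Đoković [5] treated the case $r_1=\cdots=r_{n_3}=1$ by a parameter count, whose sharpness they examined in small systems. We know of no characterization for general multi-ranks, where the slices compete for the parameters of one unitary matrix.

### 1.3 The Contribution

We show that this competition is governed by tournaments. A rotation of slices $i$ and $j$ provides one scalar parameter, which can be spent on either slice, and slice $i$ needs $c_i=(n_1-r_i)(n_2-r_i)$ parameters.

In the worst case only the transitive tournament is available, and this holds in every format (Theorem 1). If $n_3\le n_1+n_2-2$, every tournament is available on some open set of tensors (Theorem 2). Our main result is that a Gaussian tensor with large slices realizes every tournament with high probability (Theorem 3). These results give exact extreme values for the optimal sum of ranks (Theorem 4) and for the regularizer (1) (Proposition 1).

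The paper is organized as follows. The notation is fixed next. Section 2 characterizes the attainable multi-ranks, and Section 3 derives the consequences for tensor learning. Section 4 lists what remains open. The proofs are collected in the Appendix.

### 1.4 Preliminaries

We assume throughout that $n_1\le n_2$ and $n_3\ge2$. Table 1 lists the notation.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $\mathbb F$, $\omega$ | The field $\mathbb R$ with $\omega=1$, or $\mathbb C$ with $\omega=2$ |
| $\mathbb U_{\mathbb F}$ | The unitary $n_3\times n_3$ matrices with entries in $\mathbb F$ |
| $A^*$, $A^+$, $\Vert A\Vert_*$ | Conjugate transpose, pseudoinverse, nuclear norm |
| $\mathcal X(\mathbf u)$ | The combination $\sum_lu_l\mathcal X^{\langle l\rangle}$ of the frontal slices |
| $\widehat{\mathcal X}_{\mathbf U}^{\langle i\rangle}$ | The matrix $\mathcal X(\mathbf u_i)$, where $\mathbf u_i$ is the $i$-th row of $\mathbf U$ |
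| $\nu$, $c(s)$ | $\nu=n_2-n_1$ and $c(s)=s(s+\nu)$ |
| $s_i$, $c_i$ | $s_i=n_1-r_i$ and $c_i=c(s_i)$ |
| $c_{[k]}$ | The $k$-th largest of $c_1,\ldots,c_{n_3}$ |
| $e(k)$ | $(n_3-1)+(n_3-2)+\cdots+(n_3-k)$ |

The matrices of rank at most $r_i$ form an algebraic cone of codimension $c_i$ over $\mathbb F$ [7]. The number $e(k)$ counts the pairs of indices that meet a given set of $k$ indices, and $e(k)\ge k(n_3-1)/2$.

**Definition 1.** For $\mathbf r\in\{0,\ldots,n_1\}^{n_3}$, let
$$
\mathfrak M_{\mathbb F}(\mathbf r)=\big\{\mathcal X\in\mathbb F^{n_1\times n_2\times n_3}:\ \text{some }\mathbf U\in\mathbb U_{\mathbb F}\text{ gives }\operatorname{rank}\widehat{\mathcal X}_{\mathbf U}^{\langle i\rangle}\le r_i\text{ for all }i\big\}.
$$
The *rank saving* of $\mathcal X$ is
$$
\Delta_{\mathbb F}(\mathcal X)=n_1n_3-\min_{\mathbf U\in\mathbb U_{\mathbb F}}\sum_{i=1}^{n_3}\operatorname{rank}\widehat{\mathcal X}_{\mathbf U}^{\langle i\rangle}.
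$$

The set $\mathfrak M_{\mathbb F}(\mathbf r)$ is semialgebraic, and it is closed because $\mathbb U_{\mathbb F}$ is compact.

**Definition 2.** The *staircase condition* and *Landau's condition* on $\mathbf r$ are, respectively,
$$
c_{[k]}\le n_3-k,\qquad k=1,\ldots,n_3,\tag{S}
$$
$$
c_{[1]}+\cdots+c_{[k]}\le e(k),\qquad k=1,\ldots,n_3.\tag{L}
$$
The *deficiency* of $\mathbf r$ is $\delta(\mathbf r)=\max_{0\le k\le n_3}\{c_{[1]}+\cdots+c_{[k]}-e(k)\}$.

Thus (S) implies (L), and (L) is equivalent to $\delta(\mathbf r)=0$. The next lemma is the defect form of Hall's theorem [17], applied to matching $c_i$ copies of each index $i$ with the pairs that contain $i$.

**Lemma 1.** There are sets $O_i\subseteq\{1,\ldots,n_3\}\setminus\{i\}$ with $|O_i|\le c_i$ and $\sum_i|O_i|=\sum_ic_i-\delta(\mathbf r)$, such that $j\in O_i$ and $i\in O_j$ never hold together.

In particular, (L) holds exactly when there is a tournament in which player $i$ wins at least $c_i$ games. This is the inequality form of Landau's theorem [12].

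## 2 Attainable Multi-Ranks

In this section, we consider arbitrary, generic and Gaussian tensors in turn.

### 2.1 Worst-Case Guarantee

**Theorem 1.** The following statements hold in every format.

(i) If $\mathbf r$ satisfies (S), then every tensor belongs to $\mathfrak M_{\mathbb C}(\mathbf r)$.

(ii) There is an open set $\mathfrak O\subset\mathbb C^{n_1\times n_2\times n_3}$, containing real tensors, that is disjoint from $\mathfrak M_{\mathbb C}(\mathbf r)$ for every $\mathbf r$ violating (S).

Theorem 1 is proved in Appendix A. Part (i) applies the classical one-slice result greedily. Part (ii) shows that no joint choice of the rows of $\mathbf U$ improves this guarantee, even if a null set of tensors is ignored.

**Remark 1.** Part (i) needs complex transformations, as the Fourier transform does. There are real $n\times n\times n_3$ tensors with $\Delta_{\mathbb R}(\mathcal X)=0$ exactly when $n_3$ is at most the Radon–Hurwitz number of $n$ [2]. The next two theorems hold over both fields.

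### 2.2 Generic Tensors

**Theorem 2.** (i) In every format, $\mathfrak M_{\mathbb F}(\mathbf r)$ has real codimension at least $\omega\,\delta(\mathbf r)$. In particular, it is a null set if (L) fails.

(ii) Suppose that $n_3\le n_1+n_2-2$. If all $r_i\ge1$, the codimension equals $\omega\,\delta(\mathbf r)$. Moreover, for every $\mathbf r$, the set $\mathfrak M_{\mathbb F}(\mathbf r)$ has nonempty interior if and only if (L) holds.

Theorem 2 is proved in Appendix B. The one-slice bound of [6] is the inequality with $k=1$ in (L). The range in (ii) contains all cubic formats and all formats tested in [21].

Part (ii) also counts the degrees of freedom of the low-rank model when $\mathbf U$ is unknown:
$$
\frac1\omega\dim\mathfrak M_{\mathbb F}(\mathbf r)=\sum_ir_i(n_1+n_2-r_i)+\binom{n_3}2-\max_{J\subseteq\{1,\ldots,n_3\}}\Big\{\binom{|J|}2-\sum_{j\in J}c_j\Big\}.
$$
This follows from $e(k)=\binom{n_3}2-\binom{n_3-k}2$.

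**Remark 2.** The bound on $n_3$ in (ii) cannot be raised by one in general. In the format $2\times2\times3$, the vector $(1,1,1)$ satisfies (L). The determinant of a $2\times2$ matrix is a quadratic form, so real orthogonal transformations preserve $\sum_l\det\mathcal X^{\langle l\rangle}$. This polynomial therefore vanishes on $\mathfrak M_{\mathbb R}(1,1,1)$.

### 2.3 Gaussian Tensors

In the range of Theorem 2(ii), a vector that satisfies (L) but not (S) is attained on one open set and missed on another. Dimension counting cannot tell which set is larger. The next theorem decides this for tensors with large slices.

**Theorem 3.** Let $\mathcal G$ have independent standard Gaussian entries in $\mathbb F$. Consider a sequence of formats and vectors $\mathbf r$ with $n_1\to\infty$, and suppose that one of the following holds.

(a) The number $n_3$ is fixed and $\mathbf r$ satisfies (L).

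(b) For a fixed $\eta\in(0,1)$,
$$
c_{[1]}+\cdots+c_{[k]}\le(1-\eta)e(k),\qquad k=1,\ldots,n_3,\tag{2}
$$
and $n_3\le n_1^{\kappa\eta^2}$, where $\kappa>0$ is an absolute constant.

Then $\mathbb P(\mathcal G\in\mathfrak M_{\mathbb F}(\mathbf r))\to1$.

Theorem 3 is proved in Appendices C and D. The probability is zero when (L) fails, by Theorem 2(i). Hence (L) is the exact threshold for fixed $n_3$. It remains the threshold up to the factor $1-\eta$ when $n_3$ grows like a small power of $n_1$. The proof gives $\kappa=1/150000$, which we have not optimized.

For example, with probability tending to one, some transformation makes all three slices of a Gaussian $n\times n\times3$ tensor singular. No transformation does so for a tensor in $\mathfrak O$.

## 3 Consequences for Low-Rank Tensor Learning

### 3.1 The Optimal Sum of Ranks

Define
$$
\Delta_-=\sum_{s=1}^{n_1}\max\{n_3-c(s),0\},\qquad\Delta_+=\max\Big\{\sum_is_i:\ \mathbf r\text{ satisfies (L)}\Big\}.
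$$
Let $\ell\ge0$ be the largest integer with $2c(\ell)\le n_3-1$.

**Theorem 4.** (i) Every tensor satisfies $\Delta_{\mathbb C}(\mathcal X)\ge\Delta_-$, with equality on $\mathfrak O$.

(ii) Almost every tensor over $\mathbb F$ satisfies $\Delta_{\mathbb F}(\mathcal X)\le\Delta_+$. If $n_3\le n_1+n_2-2$, equality holds on a nonempty open set, and
$$
\Delta_+=n_3\ell+\max\left\{0,\ \min\left\{\left\lfloor\frac{\binom{n_3}2-n_3c(\ell)}{2\ell+1+\nu}\right\rfloor,\ 2n_3-1-2c(\ell+1)\right\}\right\}.\tag{3}
$$

(iii) Let $n_1=n_2$ and $n_3\le n_1^2/2$. Then $\Delta_-=\frac23n_3^{3/2}+O(n_3)$. The largest value that $\Delta_{\mathbb F}$ takes on a set of positive measure is $\frac1{\sqrt2}n_3^{3/2}+O(n_3)$.

(iv) If $n_3$ is fixed and $n_1\to\infty$, then $\mathbb P(\Delta_{\mathbb F}(\mathcal G)=\Delta_+)\to1$. If $n_1=n_2$, $n_3\to\infty$ and $\log n_3=o(\log n_1)$, then $\Delta_{\mathbb F}(\mathcal G)/n_3^{3/2}\to1/\sqrt2$ in probability.

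Theorem 4 is proved in Appendix E. It shows that the optimal sum of ranks can take several values on open sets even over $\mathbb C$, unlike the CP rank. For square slices, the one-slice bound only limits the generic saving to about $n_3^{3/2}$, and the sharp constant is $1/\sqrt2$.

**Remark 3.** The tubal rank $\max_ir_i$ behaves in the same way. By (S), it equals $n_1$ for every transformation of a tensor in $\mathfrak O$. For a Gaussian tensor with fixed $n_3$, Theorems 2 and 3 show that its minimum is $n_1-\ell$ with probability tending to one.

### 3.2 The Nonconvex Regularizer

Let $g_\lambda$ be the MCP or SCAD function used in [21]. It vanishes at zero, is positive and nondecreasing on $(0,\infty)$, and equals a constant $g_\infty$ on $[\gamma\lambda,\infty)$.

**Proposition 1.** For every $\mathcal X$ and every $\alpha>0$,
$$
\min_{\mathbf U\in\mathbb U_{\mathbb F}}G_{\lambda,\mathbf U}(\alpha\mathcal X)\le g_\infty\big(n_1n_3-\Delta_{\mathbb F}(\mathcal X)\big).
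$$
For all sufficiently large $\alpha$, equality holds and the minimizers are exactly the transformations that minimize the sum of ranks. Consequently,
$$
\max_{\mathcal X}\ \min_{\mathbf U\in\mathbb U_{\mathbb C}}G_{\lambda,\mathbf U}(\mathcal X)=g_\infty(n_1n_3-\Delta_-),
$$
whether $\mathcal X$ ranges over real or complex tensors.

The proof is given in Appendix E. Thus, in the setting of Theorem 4(iv), minimizing (1) over $\mathbf U$ with a sufficiently small threshold creates about $\Delta_+$ exactly zero singular values in pure noise.

**Remark 4.** The rule used in [11, 19, 21] takes $\mathbf U$ from the SVD of the mode-3 unfolding. When it is applied to $\mathcal G$ with $n_3\le n_1n_2$, it almost surely creates no zero singular value. Indeed, each resulting slice is a nonzero multiple of a right singular vector of the unfolding, and the direction of this vector is uniformly distributed.

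### 3.3 Numerical Values

Table 2 evaluates the formulas for the three formats in [21] and for one cubic format.

**Table 2.** Rank savings.

| Format | $n_1n_3$ | $\Delta_-$ | $\Delta_+$ | One-slice upper bound |
|---|---|---|---|---|
| $32\times32\times3$ | 96 | 2 | 3 | 3 |
| $256\times256\times31$ | 7936 | 100 | 119 | 155 |
| $181\times217\times100$ | 18100 | 87 | 132 | 200 |
| $100\times100\times100$ | 10000 | 615 | 703 | 900 |

For almost every real $256\times256\times31$ tensor, no orthogonal transformation lowers the factor $\sqrt{\sum_ir_i}$ by as much as one percent. A larger gain in an error bound based on exact ranks requires the tensor to lie in a null set. Our results do not restrict gains that come from a faster decay of the singular values.

## 4 Concluding Remarks

We have characterized the multi-ranks that a unitary transformation can produce. The staircase condition describes the worst case. Landau's condition describes what occurs with positive measure and what a Gaussian tensor with large slices attains.

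Three cases are not settled here. Theorem 3 does not cover Gaussian tensors with $n_3$ comparable to $n_1$. The exact characterization in Theorem 2(ii) is not extended beyond $n_3=n_1+n_2-2$, where exceptions occur. The worst case for real orthogonal transformations, which contains the Radon–Hurwitz problem, is also left open. Finally, Theorem 3 is an existence result and does not provide an efficient algorithm.

## Appendix A. Proof of Theorem 1

In all appendices we write $n=n_1$ and $p=n_3$. Let $V_r$ be the cone of complex matrices of rank at most $r$.

(i) Reorder the indices so that $c_k\le p-k$. Suppose that orthonormal vectors $\mathbf u_1,\ldots,\mathbf u_{k-1}$ have been chosen. Their orthogonal complement has dimension $p-k+1>c_k$. Either the map $\mathbf u\mapsto\mathcal X(\mathbf u)$ has a nonzero kernel on this complement, or its image has dimension larger than $c_k$. In the second case the image contains a nonzero point of $V_{r_k}$, by the projective dimension theorem. In both cases the complement contains a unit vector $\mathbf u_k$ with $\mathcal X(\mathbf u_k)\in V_{r_k}$.

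(ii) We rescale generic slices geometrically, as in the usual degeneration of a variety to its initial scheme.

**Step 1.** For $r<n$, put $j=j(r)=\min\{c(n-r),p\}$. Consider the pairs consisting of a point $[\mathbf v]\in\mathbb P^{j-1}$ and complex matrices $B_1,\ldots,B_p$ with $\sum_{l\le j}v_lB_l\in V_r$. They form a variety of dimension
$$
j-1+pn_1n_2-c(n-r)<pn_1n_2.
$$
Its projection to the tuples $(B_l)$ is a proper algebraic set. Choose a real tuple outside these finitely many sets. By compactness and homogeneity, there is $a>0$ such that, for every $r<n$,
$$
\operatorname{dist}\Big(\sum_{l\le j}v_lB_l,\ V_r\Big)\ge a\|\mathbf v\|_2\qquad\text{for all }\mathbf v\in\mathbb C^j.
$$

**Step 2.** Let $\mathcal X_0^{\langle l\rangle}=\varepsilon^lB_l$ with $0<\varepsilon<1$. If $\mathbf u$ is a unit vector and $\mathcal X_0(\mathbf u)\in V_r$, then
$$
a\varepsilon^j\Big(\sum_{l\le j}|u_l|^2\Big)^{1/2}\le\Big\|\sum_{l>j}\varepsilon^lu_lB_l\Big\|_F\le\varepsilon^{j+1}\sum_l\|B_l\|_F.
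$$
Fix $\varepsilon$ so small that this implies $\sum_{l\le j}|u_l|^2<1/p$.

Suppose that $k\ge1$ rows $\mathbf u$ of a unitary matrix satisfy $\mathcal X_0(\mathbf u)\in V_r$. Their entries in the last $p-j$ columns have total squared modulus greater than $k(1-1/p)\ge k-1$. This total is at most $p-j$, so $k\le p-j$. In particular $j<p$, and hence $c(n-r)=j\le p-k$.

Taking for $r$ the $k$-th smallest entry of $\mathbf r$ shows that $\mathcal X_0\in\mathfrak M_{\mathbb C}(\mathbf r)$ implies (S). Let $\mathfrak O$ be the complement of the union of the finitely many closed sets $\mathfrak M_{\mathbb C}(\mathbf r)$ with $\mathbf r$ violating (S). It is open and contains $\mathcal X_0$. $\square$

## Appendix B. Proof of Theorem 2

Let $\mathfrak a$ be the real vector space of matrices $A\in\mathbb F^{p\times p}$ with $A^*=-A$ and zero diagonal. We use the norm $|A|^2=\sum_{i<j}|A_{ij}|^2$. Given vectors $d_{ij}\in\mathbb F^{c_i}$ for $i\ne j$, define the real-linear map
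$$
L:\mathfrak a\to\bigoplus_i\mathbb F^{c_i},\qquad L(A)=\Big(\sum_{j\ne i}A_{ij}d_{ij}\Big)_{i=1}^p.\tag{4}
$$
We identify $\mathbb F^{c_i}$ with the $s_i\times(s_i+\nu)$ matrices. Computing the rank of such a map by assigning edges to vertices is a familiar device in rigidity theory [20].

**Lemma 2.** Let $X_i\in\mathbb F^{n_1\times n_2}$. Let $P_i\in\mathbb F^{n_1\times s_i}$ and $Q_i\in\mathbb F^{n_2\times(s_i+\nu)}$ have orthonormal columns, with $P_i^*X_i=0$ and $X_iQ_i=0$. Put $d_{ij}=P_i^*X_jQ_i$. Then the real codimension of $\mathfrak M_{\mathbb F}(\mathbf r)$ is at most $\omega\sum_ic_i-\operatorname{rank}L$.

**Proof.** The matrices $X$ with $P_i^*X=0$ and $XQ_i=0$ form a copy of $\mathbb F^{r_i\times r_i}$. A small perturbation inside this space gives $X_i$ rank exactly $r_i$ and does not decrease $\operatorname{rank}L$. The tangent space at $X_i$ to the manifold of matrices of rank $r_i$ is then the kernel of the surjection $Y\mapsto P_i^*YQ_i$.

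Consider the map
$$
(A,Y_1,\ldots,Y_p)\mapsto\Big(\sum_j(e^{-A})_{ij}Y_j\Big)_{i=1}^p,\qquad A\in\mathfrak a,\quad\operatorname{rank}Y_i=r_i.
$$
It takes values in $\mathfrak M_{\mathbb F}(\mathbf r)$. The cokernel of its differential at $(0,X_1,\ldots,X_p)$ is isomorphic to the cokernel of $L$, which proves the claim. $\square$

We now prove the theorem.

(i) Fix a set $I$ of $k$ indices. The families of mutually orthogonal lines $(\mathbb F\mathbf u_i)_{i\in I}$ form a manifold of real dimension $\omega e(k)$. For each family, the conditions $\operatorname{rank}\mathcal X(\mathbf u_i)\le r_i$, $i\in I$, define a set of tensors of real codimension $\omega\sum_{i\in I}c_i$. The union of these sets contains $\mathfrak M_{\mathbb F}(\mathbf r)$. It is a semialgebraic projection and has codimension at least $\omega(\sum_{i\in I}c_i-e(k))$. Now maximize over $I$.

(ii) Suppose that all $r_i\ge1$. Enlarge each set $O_i$ of Lemma 1 to a set $O_i'\not\ni i$ of size $\min\{c_i,p-1\}$. If $c_i\ge1$, then
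$$
c_i\ge(n_1-r_i)+(n_2-r_i)-1\ge p+1-2r_i.
$$
Hence at most $2(r_i-1)$ indices lie outside $O_i'\cup\{i\}$. Split them into sets $J_i$ and $J_i'$, each of size at most $r_i-1$. If $c_i=0$, take $J_i=J_i'=\emptyset$.

Let $X_j=\mathbf a_j\mathbf b_j^*$ with independent standard Gaussian vectors $\mathbf a_j,\mathbf b_j$. Choose $P_i$ orthogonal to the at most $r_i$ vectors $\mathbf a_j$, $j\in J_i\cup\{i\}$, as a measurable function of these vectors. Choose $Q_i$ in the same way from the vectors $\mathbf b_j$, $j\in J_i'\cup\{i\}$.

Then $d_{ij}=0$ for $j\notin O_i'$. Given $P_i$ and $Q_i$, the matrices $d_{ij}=(P_i^*\mathbf a_j)(Q_i^*\mathbf b_j)^*$, $j\in O_i'$, are independent outer products of Gaussian vectors. There are at most $c_i$ of them, and rank-one matrices span $\mathbb F^{c_i}$. So they are almost surely linearly independent. Therefore, almost surely,
$$
\ker L=\{A\in\mathfrak a:\ A_{ij}=0\text{ whenever }j\in O_i'\}.
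$$
This gives $\operatorname{rank}L\ge\omega\sum_i|O_i|=\omega(\sum_ic_i-\delta(\mathbf r))$. Lemma 2 and part (i) yield the codimension.

If some $r_i=0$, then $c_i=n_1n_2>p$ and (L) fails. The last assertion follows because a semialgebraic set has nonempty interior exactly when it has codimension zero. $\square$

## Appendix C. Auxiliary Lemmas

A standard Gaussian variable in $\mathbb F$ has $\mathbb E|x|^2=1$. Let $H$ be a standard Gaussian $h\times(h+t)$ matrix with $t\ge2$. We use two classical Wishart facts [14, Section 3.2], which hold over both fields.

**(W1)** $\mathbb E\|H^+\|_F^2\le h/(t-1)$.

**(W2)** For a fixed $h\times q$ matrix $Z$ of rank $q$, the matrix $(Z^*(HH^*)^{-1}Z)^{-1}$ is Wishart with $t+q$ degrees of freedom and scale matrix $(Z^*Z)^{-1}$.

**Lemma 3.** $\mathbb E\|H^+\|_*\le\sqrt h\,(1+\log_2h)$.

**Proof.** Let $\tau_1\le\cdots\le\tau_h$ be the singular values of $H$. Delete $k<h$ rows and apply interlacing and (W1). This gives $\mathbb E\sum_{j>k}\tau_j^{-2}\le h/(k+1)$. For $k=2^l-1$, the Cauchy–Schwarz inequality yields $\mathbb E\sum_{2^l\le j<2^{l+1}}\tau_j^{-1}\le\sqrt h$. Now sum over $l$. $\square$

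The next lemma shows that the kernels of correlated Gaussian matrices are nearly orthogonal.

**Lemma 4.** Let $H'=\alpha H+\zeta H''$, where $H''$ is an independent copy of $H$, $\zeta>0$ and $|\alpha|^2+\zeta^2=1$. Let $\mathbf v\in\ker H$ be a unit vector that depends only on $H$, and let $\Pi'$ be the orthogonal projection onto $\ker H'$. Then $\|\Pi'\mathbf v\|_2^2$ is stochastically dominated by
$$
\frac{\|\mathbf g\|_2^2}{\zeta^2\|\mathbf g'\|_2^2},
$$
where $\mathbf g\in\mathbb F^{t+1}$ and $\mathbf g'\in\mathbb F^h$ are independent standard Gaussian vectors.

**Proof.** Put $\mathbf z=H''\mathbf v$ and $W=H'(I-\mathbf v\mathbf v^*)$. Given $H$, the vector $\mathbf z$ is standard Gaussian and independent of $W$, and $W$ almost surely has rank $h$. A unit vector $\mathbf x\in\ker H'$ satisfies $W\mathbf x=-\zeta(\mathbf v^*\mathbf x)\mathbf z$. Hence
$$
1\ge\zeta^2|\mathbf v^*\mathbf x|^2\,\mathbf z^*(WW^*)^{-1}\mathbf z,
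$$
and so $\|\Pi'\mathbf v\|_2^2\le1/(\zeta^2\mathbf z^*(WW^*)^{-1}\mathbf z)$.

The law of this bound does not change if $\mathbf z$ is replaced by a standard Gaussian vector $\mathbf g'$ independent of $(H,H'')$. After this replacement, use $WW^*\preceq H'H'^*$ and apply (W2) to $H'$ with $Z=\mathbf g'$. $\square$

For the map (4), let $\sigma(L)=\min_{\|y\|_2=1}|L^*y|$. If $\sigma(L)>0$, then $L$ has a right inverse of norm $1/\sigma(L)$. The following estimate separates concentrated vectors from spread ones, in the manner of Rudelson and Vershynin [18].

**Lemma 5.** Assume (2) with fixed $\eta$, and let $M\ge p$. Let $d_{ij}=M^{-1}g_{ij}+m_{ij}$, where the $g_{ij}$ are independent standard Gaussian vectors and the $m_{ij}$ are deterministic. Then, uniformly in the other parameters,
$$
\mathbb P\Big(\max_{i\ne j}\|d_{ij}\|_2\le M\ \text{ and }\ \sigma(L)<M^{-25/\eta^2}\Big)\to0\qquad\text{as }M\to\infty.
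$$

**Proof.** All events below are intersected with $\{\max\|d_{ij}\|_2\le M\}$. For $y=(y_1,\ldots,y_p)$, the coordinates of $L^*y$ have the same moduli as
$$
w_{ij}(y)=y_i^*d_{ij}-\overline{y_j^*d_{ji}},\qquad i<j.
$$
A Gaussian scalar in $\mathbb F$ with standard deviation $\varsigma$ and arbitrary mean has modulus at most $a$ with probability at most $(a/\varsigma)^\omega$. Put $\varepsilon_1=M^{-6/\eta}$ and $\varepsilon=M^{-24/\eta^2}$.

**Step 1.** We claim that, outside an event of probability $o(1)$, for every $i$ and every unit vector $v\in\mathbb F^{c_i}$, at least $\eta(p-1)/2$ indices $j$ satisfy $|v^*d_{ij}|\ge\varepsilon_1$.

Take an $(\varepsilon_1/M)$-net of the sphere with at most $(3M/\varepsilon_1)^{\omega c_i}$ points. If the claim fails, some net point satisfies $|v^*d_{ij}|\le2\varepsilon_1$ for more than $(1-\eta/2)(p-1)$ indices. Since $c_i\le(1-\eta)(p-1)$, this has probability at most
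$$
p2^p\Big[(3M/\varepsilon_1)^{1-\eta}(2M\varepsilon_1)^{1-\eta/2}\Big]^{\omega(p-1)}\le p2^p(6/M)^{p-1}=o(1).
$$

**Step 2.** Suppose that $\max_i\|y_i\|_2=1$ and that $|w_{ij}(y)|\le\varepsilon$ for all pairs. Apply Step 1 to a block of norm one. It follows that at least $\eta(p-1)/2$ blocks satisfy $\|y_j\|_2\ge\varepsilon_1/(2M)$.

Let $z_i$ be the least power of two that is at least $\max\{1,\|y_i\|_2/\varepsilon\}$. There are at most $(2+\log_2(1/\varepsilon))^p$ possible vectors $z$. Fix one. The blocks $y_i$ compatible with $z_i$ have an $(\varepsilon/M)$-net that consists of such blocks and has at most $(3Mz_i)^{\omega c_i}$ points. Some point in the product of these nets satisfies $|w_{ij}|\le3\varepsilon$ for all pairs.

At a fixed net point the $w_{ij}$ are independent, and
$$
\mathbb P(|w_{ij}|\le3\varepsilon)\le\big(6M/\max\{z_i,z_j\}\big)^\omega.
$$
Since $\sum_ic_i\le\binom p2$, the probability for this $z$ is at most
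$$
(18M^2)^{\omega\binom p2}\,\Theta^\omega,\qquad\Theta=\frac{\prod_iz_i^{c_i}}{\prod_{i<j}\max\{z_i,z_j\}}.
$$
Let $I_l=\{i:z_i\ge2^l\}$. By (2),
$$
\log_2\Theta=\sum_{l\ge1}\Big(\sum_{i\in I_l}c_i-e(|I_l|)\Big)\le-\eta\sum_{l\ge1}e(|I_l|).
$$
At least $\log_2(\varepsilon_1/(4M\varepsilon))\ge16\eta^{-2}\log_2M$ levels have $|I_l|\ge\eta(p-1)/2$. Each of them has $e(|I_l|)\ge\frac\eta4\binom p2$. Thus $\Theta\le M^{-4\binom p2}$, and the sum of the probabilities over all $z$ is $o(1)$.

Outside the exceptional events, $\sigma(L)\ge\varepsilon/\sqrt p\ge M^{-25/\eta^2}$. $\square$

## Appendix D. Proof of Theorem 3

We define a rare event under which a given $\mathbf U$ almost solves the problem, and show that such a near-solution can usually be corrected. A second moment computation over $\mathbb U_{\mathbb F}$ then removes the conditioning. This last step follows the planting method for random constraint satisfaction problems [1].

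**Step 1. Reduction to small matrices.** Put $b=75$ in case (a) and $b=75/\eta^2$ in case (b). Set
$$
\Lambda=n^{1/(2000b)},\qquad\rho=\Lambda^{-2b}=n^{-1/1000},\qquad\theta=\rho^{100}=n^{-1/10}.
$$
With $\kappa=1/150000$, we have $p\le\Lambda$ for large $n$ in both cases. Below, $n$ is large and implied constants are absolute.

We may assume that some $s_i\ge1$. Let $s=1+\max_is_i$, $t=s+\nu$ and $h=n-s$. By (L), $(s-1)(t-1)\le p-1$. Hence $2\le s\le t\le p$ and $st\le4p$.

Let $R(\mathbf u)$ consist of the first $s$ rows of $\mathcal G(\mathbf u)$, and let $H(\mathbf u)$ consist of the last $h$ rows. Thus $H(\mathbf u)$ has size $h\times(h+t)$. Let $\mathscr H$ be the $\sigma$-field generated by all $H(\mathbf u)$. Choose a matrix $K(\mathbf u)$ with $t$ orthonormal columns in $\ker H(\mathbf u)$, as a fixed measurable function of $H(\mathbf u)$. Put
$$
S(\mathbf u)=R(\mathbf u)K(\mathbf u)\in\mathbb F^{s\times t}.
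$$
Let $S_i^0\in\mathbb F^{s\times t}$ have the identity of order $s-s_i$ in its upper left corner and zeros elsewhere. Define the event
$$
E(\mathbf U)=\big\{\|S(\mathbf u_i)-S_i^0\|_F\le\rho^2\text{ for all }i\big\}.
$$
Given $\mathscr H$, the matrices $S(\mathbf u_1),\ldots,S(\mathbf u_p)$ are independent and standard Gaussian. Hence $\mathbb P(E(\mathbf U)\mid\mathscr H)$ is a constant $\pi=\prod_i\pi_i$, where $\pi_i$ is the Gaussian measure of the $i$-th ball.

Each ball has real dimension $m=\omega st\le8p$ and contains a cube of side $2\rho^2/\sqrt m$ inside $[-2,2]^m$. Therefore
$$
\pi_i\ge\rho^{3m}\ge\rho^{24p}.\tag{5}
$$

**Step 2. Estimates under the conditioning.** In Steps 2 and 3 we prove that
$$
\mathbb P\big(\mathcal G\notin\mathfrak M_{\mathbb F}(\mathbf r)\mid E(\mathbf U)\big)\to0.\tag{6}
$$
By unitary invariance this probability does not depend on $\mathbf U$, so we take $\mathbf U=I$. Write $R_i,H_i,K_i,S_i$ for the matrices at the $i$-th coordinate vector. In these two steps, all probabilities are conditional on $E(I)$.

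The conditioning does not change the law of the $H_i$. Given $\mathscr H$, it also leaves the matrices $R_i(I-K_iK_i^*)$ with their original law, independent of the $S_j$. Since $\|S_j\|\le2$, every $\mathscr H$-measurable matrix $W$ satisfies
$$
\mathbb E\big(\|R_jW\|_F^2\mid\mathscr H\big)\le(s+4)\|W\|_F^2.\tag{7}
$$
Using the SVD, factor $H_i^+=\sqrt n\,B_iC_i$, where $C_i$ is square, $K_i^*B_i=0$, and
$$
\|B_i\|_F^2=\|C_i\|_F^2=\|H_i^+\|_*/\sqrt n.
$$
By Lemma 3 and Markov's inequality, all these numbers are at most $\Lambda^2$ with probability $1-o(1)$. For $j\ne i$, the matrix $H_j$ is independent of $(B_i,C_i,K_i)$. This fact, (7) and Markov's inequality show that, with probability $1-o(1)$,
$$
\|C_iH_jB_i\|_F,\ \|C_iH_jK_i\|_F\le\Lambda^4\ \ (j\ne i),\qquad\|R_jB_i\|_F,\ \|R_jK_i\|_F\le\Lambda^4\ \ (\text{all }i,j).\tag{8}
$$
Indeed, on the preceding event, the sum of the squares of all these norms has expectation $O(\Lambda^6)$.

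For $j\ne i$, define
$$
D_{ij}=-R_iB_iC_iH_jK_i.
$$
Let $d_{ij}$ be its lower right $s_i\times(s_i+\nu)$ block, and let $L$ be the map (4). We claim that, with probability $1-o(1)$,
$$
\max_{i\ne j}\|D_{ij}\|_F\le\Lambda^3\qquad\text{and}\qquad\sigma(L)\ge\Lambda^{-b}.\tag{9}
$$
Put $q=(p-1)t\le\Lambda^2$. The $h\times q$ matrix $Z_i=[H_jK_i]_{j\ne i}$ is standard Gaussian and independent of $H_i$. Given $\mathscr H$, the matrices $[D_{ij}]_{j\ne i}$ are independent for different $i$. They have the laws of $G_i\Gamma_i^{1/2}$, where $G_i$ is a standard Gaussian $s\times q$ matrix and
$$
\Gamma_i=n^{-1}Z_i^*(H_iH_i^*)^{-1}Z_i.
$$
By (W1) and (W2),
$$
\mathbb E\operatorname{tr}\Gamma_i\le q,\qquad\mathbb E\operatorname{tr}\Gamma_i^{-1}\le\frac{n(t+q)q}{h-q-1}\le3q^2.\tag{10}
$$
Thus $\sum_{i\ne j}\mathbb E\|D_{ij}\|_F^2\le\Lambda^4$, which gives the first part of (9). For the second part we treat the two cases separately.

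*Case (a).* By (10), every subsequence has a further subsequence on which $\nu$ and the $s_i$ are constant and $(\Gamma_i)_i$ converges in law to almost surely positive definite matrices. The family $(d_{ij})$ then converges in law to a random vector with a density.

The families for which $L$ is not onto form a real algebraic set. This set is proper. To see this, take the sets $O_i$ of Lemma 1, let $(d_{ij})_{j\in O_i}$ be a basis of $\mathbb F^{c_i}$, and set all other $d_{ij}$ to zero. Hence $\sigma(L)$ converges in law to an almost surely positive variable, and (9) follows.

*Case (b).* Put $M=\Lambda^3$. By (10), with probability $1-o(1)$ we have $\Gamma_i\succeq M^{-2}I$ for all $i$. Given such an $\mathscr H$, the family $(d_{ij})$ has the law of $M^{-1}$ times a standard Gaussian family plus an independent family. Conditioning on the latter and applying Lemma 5 gives (9).

**Step 3. Correction to an exact solution.** Assume $E(I)$, (8) and (9). Let $A\in\mathfrak a$ with $|A|\le\rho$. The $i$-th row of $\exp(A/\sqrt n)$ is a nonzero multiple of
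$$
\mathbf e_i+n^{-1/2}\sum_{j\ne i}a_{ij}\mathbf e_j,\qquad|a_{ij}-A_{ij}|\le\rho^2.
$$
Put $H_i'=\sum_{j\ne i}a_{ij}H_j$ and $R_i'=\sum_{j\ne i}a_{ij}R_j$. By (8), the matrices $C_iH_i'B_i$, $C_iH_i'K_i$, $R_i'B_i$ and $R_i'K_i$ have Frobenius norms at most $2\Lambda^5\rho\le\frac12$. Define
$$
\widetilde K_i=K_i-B_i(I+C_iH_i'B_i)^{-1}C_iH_i'K_i.
$$
The identity $H_iH_i^+=I$ shows that $C_i$ is invertible and that $\sqrt n\,C_iH_iB_i=I$. It follows that
$$
(H_i+n^{-1/2}H_i')\widetilde K_i=0,\qquad K_i^*\widetilde K_i=I.\tag{11}
$$
Let $T_i(A)=(R_i+n^{-1/2}R_i')\widetilde K_i$. Expanding the inverse to first order and using $n^{-1/2}\le\rho$ gives, in Frobenius norm,
$$
T_i(A)=S_i^0+\sum_{j\ne i}A_{ij}D_{ij}+O(\Lambda^{14}\rho^2).
$$
In particular $\|T_i(A)-S_i^0\|_F=O(\Lambda^4\rho)$, so the upper left block of order $s-s_i$ is invertible. Let $\Phi_i(A)$ be its Schur complement in $T_i(A)$. It differs from the lower right block of $T_i(A)$ by $O(\Lambda^8\rho^2)$. The map $\Phi=(\Phi_i)_i$ is therefore continuous and satisfies
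$$
\|\Phi(A)-L(A)\|_2\le\Lambda^{15}\rho^2.
$$
Since $\Lambda^{b+15}\rho\le1$, the map $A\mapsto L^+(L(A)-\Phi(A))$ sends the ball $|A|\le\rho$ into itself. Brouwer's theorem gives a fixed point. Applying $L$ to the fixed point equation gives $\Phi(A)=0$.

For this $A$, the kernel of $T_i(A)$ has dimension $s_i+\nu$. By (11), $\widetilde K_i$ maps it injectively into the kernel of the $i$-th slice of $\mathcal G$ under the transformation $\exp(A/\sqrt n)$. That slice thus has rank at most $n_2-s_i-\nu=r_i$. This proves (6).

**Step 4. The second moment.** Probabilities are now unconditional. Let
$$
Y=\int_{\mathbb U_{\mathbb F}}\mathbf 1_{E(\mathbf U)}\,d\mathbf U,
$$
where $d\mathbf U$ is the Haar probability measure. Then $\mathbb EY=\pi$.

Fix $\mathbf U$ and $\mathbf U'$. Let $J$ be the set of indices $j$ such that $|\langle\mathbf u_i,\mathbf u_j'\rangle|^2>1-\theta^2$ for some $i$. For $j\notin J$ and any $i$, Lemma 4 applies to $H(\mathbf u_i)$ and $H(\mathbf u_j')$ with $\zeta\ge\theta$. In that lemma, $\|\mathbf g\|_2^2\le\sqrt n$ and $\|\mathbf g'\|_2^2\ge n/2$ except with probability $e^{-c_0\sqrt n}$, where $c_0>0$ is absolute. Apply this to each column of each $K(\mathbf u_i)$. Except with probability $p^3e^{-c_0\sqrt n}$, we obtain
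$$
\|K(\mathbf u_j')^*K(\mathbf u_i)\|_F^2\le\frac{2t}{\theta^2\sqrt n}\le n^{-1/4}\qquad\text{for all }i\text{ and all }j\notin J.\tag{12}
$$

Condition on an $\mathscr H$ that satisfies (12). The families $(S(\mathbf u_i))_i$ and $(S(\mathbf u_j'))_{j\notin J}$ are jointly Gaussian over $\mathbb F$, and each family is standard. Every nonzero covariance between them is an inner product $\langle\mathbf u_i,\mathbf u_j'\rangle$ times an entry of $K(\mathbf u_j')^*K(\mathbf u_i)$.

Their joint correlation matrix has order $O(p^2)$ and is therefore within $O(p^2n^{-1/8})$ of the identity in spectral norm. On the product of the balls that define the events, the squared norm of the joint vector is $O(p^2)$. On this set, the joint density is at most $\exp(O(p^4n^{-1/8}))=1+o(1)$ times the standard density.

Discard the conditions on $S(\mathbf u_j')$ for $j\in J$ and use (5). This gives, uniformly in $\mathbf U$ and $\mathbf U'$,
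$$
\mathbb P\big(E(\mathbf U)\cap E(\mathbf U')\big)\le(1+o(1))\,\pi^2\rho^{-24p|J|}+p^3e^{-c_0\sqrt n}.\tag{13}
$$
The last term is $o(\pi^2)$, because $\log(1/\pi)\le p^2\log n$.

It remains to average over $\mathbf U'$. If $\mathbf x$ is uniform on the unit sphere of $\mathbb F^d$ and $\|\mathbf v\|_2\le1$, then
$$
\mathbb P\big(|\langle\mathbf x,\mathbf v\rangle|^2>1-\theta^2\big)\le\theta^{d-1}.
$$
This is trivial for $d=1$. For $d\ge2$, it follows by rescaling the integral for the law of $1-|x_1|^2$, which is $\mathrm{Beta}(\omega(d-1)/2,\omega/2)$.

Choose $k$ rows of $\mathbf U'$ and a row of $\mathbf U$ for each of them, which can be done in at most $p^{2k}$ ways. Expose the chosen rows of $\mathbf U'$ one at a time. The $l$-th is uniform on the sphere of a subspace of dimension $p-l+1$. Hence the Haar measure of $\{|J|\ge k\}$ is at most
$$
p^{2k}\theta^{e(k)}\le p^{2k}\theta^{kp/4}=p^{2k}\rho^{25kp}.
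$$
Integrating (13) now yields
$$
\frac{\mathbb EY^2}{\pi^2}\le(1+o(1))\sum_{k\ge0}(p^2\rho^p)^k+o(1)=1+o(1).
$$
By Chebyshev's inequality, $\mathbb P(Y<\pi/2)\to0$. Finally,
$$
\mathbb P\big(\mathcal G\notin\mathfrak M_{\mathbb F}(\mathbf r)\big)\le\mathbb P(Y<\pi/2)+\frac2\pi\,\mathbb E\big[Y\,\mathbf 1_{\{\mathcal G\notin\mathfrak M_{\mathbb F}(\mathbf r)\}}\big].
$$
By Fubini's theorem, the last term is twice the probability in (6), so it tends to zero. $\square$

## Appendix E. Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** (i) Under (S), at most $\max\{p-c(s),0\}$ indices have $s_i\ge s$, for each $s\ge1$. All these bounds are attained by taking each $s_k\le n$ maximal subject to $c(s_k)\le p-k$. Sum over $s$ and apply Theorem 1.

(ii) The sets $\mathfrak M_{\mathbb F}(\mathbf r)$ with $\mathbf r$ violating (L) are closed and null, and there are finitely many of them. Outside their union, $\Delta_{\mathbb F}\le\Delta_+$. If $p\le n_1+n_2-2$, remove this union from the interior of $\mathfrak M_{\mathbb F}(\mathbf r)$ for an optimal $\mathbf r$. By Theorem 2(ii), this leaves a nonempty open set on which equality holds.

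We next prove (3). Condition (L) says that $\sum_{i\in I}c_i\le e(|I|)$ for all $I$. If $s_i\ge s_j+2$, replacing these entries by $s_i-1$ and $s_j+1$ preserves it. For sets containing both indices, this follows from the convexity of $c$. For sets containing $j$ but not $i$, compare with the set in which $i$ replaces $j$.

The constant vector with entries $\ell$ is feasible, the one with entries $\ell+1$ is not, and $\ell<n$ because $c(n)>p$. Hence some optimal vector has $k<p$ entries equal to $\ell+1$ and all other entries equal to $\ell$. Since $e$ is concave, such a vector satisfies (L) exactly when
$$
k\,c(\ell+1)\le e(k)\qquad\text{and}\qquad k\,c(\ell+1)+(p-k)c(\ell)\le\binom p2.
$$
The largest such $k$ gives (3).

(iii) Here $\Delta_-=\sum_{1\le s\le\sqrt p}(p-s^2)=\frac23p^{3/2}+O(p)$. Condition (L) gives $\sum_is_i^2\le\binom p2$, so $\Delta_+\le p^{3/2}/\sqrt2$ by the Cauchy–Schwarz inequality.

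For the matching lower bound, let $s$ be maximal with $(2s+1)(s+1)\le p$. Then $s=\sqrt{p/2}+O(1)$ and $2s+1\le n$. Index $(2s+1)(s+1)$ of the slices by the cells $(x,y)\in\mathbb Z_{2s+1}\times\mathbb Z_{s+1}$ of a fixed submatrix, and give them the target rank $n-s$. Leave the other slices unconstrained.

In Lemma 2, let $X_{(x,y)}$ be the matrix unit at the cell $(x,y)$. Let $P_{(x,y)}$ select the rows $x+1,\ldots,x+s$, and let $Q_{(x,y)}$ select the $s$ columns $y'\ne y$ of the submatrix. Set the remaining $X_i$ to zero. The coordinates of $L(A)$ are then the entries $A_{(x,y),(x',y')}$ with $x'-x\in\{1,\ldots,s\}$ and $y'\ne y$. No unordered pair occurs twice, so $L$ is onto. Thus an open set of tensors has saving at least
$$
s(2s+1)(s+1)=p^{3/2}/\sqrt2+O(p).
$$

(iv) The first statement follows from (ii) and Theorem 3(a). For the second, fix $\eta$ and take all $s_i=\lfloor\sqrt{(1-\eta)(p-1)/2}\rfloor$. Then (2) holds, and $p\le n^{\kappa\eta^2}$ eventually. Theorem 3(b) gives $\Delta_{\mathbb F}(\mathcal G)\ge ps_1$ with probability tending to one. Since $\eta$ is arbitrary and $\Delta_+\le p^{3/2}/\sqrt2$, the claim follows. $\square$

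**Proof of Proposition 1.** Put $m=n_1n_3-\Delta_{\mathbb F}(\mathcal X)$. We may assume that $\mathcal X\ne0$. A transformation that minimizes the sum of ranks leaves $m$ nonzero singular values, which gives the inequality.

The $m$-th largest among the singular values of all transformed slices is a positive continuous function of $\mathbf U$. It has a minimum $a>0$ on $\mathbb U_{\mathbb F}$. If $\alpha\ge\gamma\lambda/a$, the $m$ largest singular values of $\alpha\mathcal X$ contribute exactly $g_\infty m$ for every $\mathbf U$. The remaining ones contribute zero if and only if they all vanish. This proves the equality and identifies the minimizers. The last formula follows from Theorem 4(i). $\square$

## References

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *Proc. 49th IEEE FOCS*, 2008.

[2] J. F. Adams, P. D. Lax, and R. S. Phillips. On matrices whose real linear combinations are nonsingular. *Proc. Amer. Math. Soc.*, 16, 1965.

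[3] P. Breiding, S. Eggleston, and A. Rosana. Typical ranks of random order-three tensors. arXiv:2407.08371, 2024.

[4] H. Chen. Schmidt numbers of low rank bipartite mixed states. arXiv:quant-ph/0211052, 2002.

[5] L. Chen and D. Ž. Đoković. Dimensions, lengths and separability in finite-dimensional quantum systems. arXiv:1206.3775, 2012.

[6] T. S. Cubitt, A. Montanaro, and A. Winter. On the dimension of subspaces with bounded Schmidt rank. *J. Math. Phys.*, 49, 2008.

[7] J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

[8] E. Kernfeld, M. Kilmer, and S. Aeron. Tensor–tensor products with invertible linear transforms. *Linear Algebra Appl.*, 485, 2015.

[9] M. Kilmer, L. Horesh, H. Avron, and E. Newman. Tensor-tensor products for optimal representation and compression. arXiv:2001.00046, 2020.

[10] M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. *Linear Algebra Appl.*, 435, 2011.

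[11] H. Kong, C. Lu, and Z. Lin. Tensor Q-rank: new data dependent definition of tensor rank. *Mach. Learn.*, 110, 2021.

[12] H. G. Landau. On dominance relations and the structure of animal societies: III. The condition for a score structure. *Bull. Math. Biophys.*, 15, 1953.

[13] U. Mor. Sufficient and necessary conditions for Eckart-Young like result for tubal tensors. arXiv:2512.24405.

[14] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[15] Y. Nakatsukasa, T. Soma, and A. Uschmajew. Finding a low-rank basis in a matrix subspace. *Math. Program.*, 162, 2017.

[16] E. Newman and K. Keegan. Optimal matrix-mimetic tensor algebras via variable projection. arXiv:2406.06942, 2024.

[17] O. Ore. Graphs and matching theorems. *Duke Math. J.*, 22, 1955.

[18] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 218, 2008.

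[19] G. Song, M. K. Ng, and X. Zhang. Robust tensor completion using transformed tensor singular value decomposition. *Numer. Linear Algebra Appl.*, 27, 2020.

[20] W. Whiteley. The union of matroids and the rigidity of frameworks. *SIAM J. Discrete Math.*, 1, 1988.

[21] S. Xia, M. K. Ng, and X. Zhang. Low-rank tensor learning by generalized nonconvex regularization. arXiv:2410.18402, 2024.
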